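\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\Pt}{\widetilde{\mathrm P}}
\newcommand{\Et}{\widetilde{\mathrm E}}
\newcommand{\Ph}{\widehat{\mathrm P}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Airy Asymptotics of Sojourn Times in Finite Capacity $GI/GI/1$ Processor Shared Queues with Exponential Service Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}
\noindent We study the sojourn time $V$ in a processor shared queue with renewal arrivals and room for $K$ customers. The service law is general, with a tail that decays at a finite exponential rate. For a fixed traffic intensity $\rho<1$ we assume a Cram\'er condition, which holds for all phase-type and gamma service laws. We determine the decay rate of $\PP(V>t)$ up to an error $O(K^{-3/2}\log^CK)$. The expansion has three explicit terms, and the third, of order $K^{-4/3}$, always contains the first zero of the Airy function. We also estimate $\log\PP(V>t)$ uniformly in $t$. For $\rho=1+\eta K^{-2/3}$ and light-tailed interarrival times we find the decay rate to the same accuracy. In both cases the workload during a very long sojourn has a squared Airy profile. The proofs use martingales and need no exact solution.
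\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}

\section{Introduction}

Processor sharing (PS) is the basic model of a computer or a communication link that divides its capacity equally among its users. Such a system often limits the number of users to some $K$ and rejects any others. A natural question is what this admission control does to the probability of a long sojourn time $V$.

For infinite capacity the tail of $V$ has a long history. In the $M/M/1$ model with unit service rate it is asymptotic to $c_1t^{-5/6}\exp\{-(1-\sqrt\rho)^2t-c_2t^{1/3}\}$ (see \cite{POL,FLA,BOR}). Zhen and Knessl \cite{ZKG} derived analogous expansions for the $M/G/1$ model from its Laplace transform. Mandjes and Zwart \cite{MZ} found the exponential decay rate for a class of light-tailed $GI/GI/1$ models, and showed that it equals that of the busy period.

The finite capacity model was analyzed by Knessl \cite{KN90,KN93} and by Zhen and Knessl \cite{ZK09,ZK13}, for Poisson arrivals and exponential service. For $\rho<1$, the last two papers give the decay rate
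\begin{equation}\label{mm1}
(1-\sqrt\rho)^2+\frac{\sqrt\rho}{K}+\frac{|r_0|\sqrt\rho}{K^{4/3}}+O(K^{-5/3}),
\end{equation}
where $r_0\approx-2.338$ is the largest zero of $\Ai$. They also find a transition at $\rho-1=O(K^{-2/3})$. In \cite{ZK13} the eigenvectors and the coefficient of the dominant exponential are obtained by matched asymptotics. That paper leaves open how large $t$ must be for this exponential to dominate.

All of this work rests on a tridiagonal system of differential equations. With general service times the state must include every residual service time, and there is no such system. Heavy-tailed service with admission control was treated in \cite{BGRZ}, and the variant in which excess customers wait was treated in \cite{NWZ}. We know of no analogue of (\ref{mm1}) for non-exponential service.

In this paper we show that the Airy structure does not depend on exponential distributions. We allow renewal arrivals and service laws whose tail has a finite exponential rate. For $\rho<1$ we also need a Cram\'er condition, and near $\rho=1$ we need light-tailed interarrival times. Theorem \ref{T1} extends (\ref{mm1}) and estimates the tail at all times. For phase-type or gamma service it shows that the purely exponential form begins at an explicit time of order $K^{3/2}$. Theorem \ref{T2} covers the transition near $\rho=1$. Theorem \ref{T3} is the counterpart of the dominant eigenvector.

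We start from an exponential change of measure that makes the load critical, as in \cite{MZ}. In a critical PS queue the number of customers is nearly proportional to the workload \cite{GRO}, but we need this on events of exponentially small probability. We use three devices instead. A quadratic function of the residual service times serves as a corrector, in the sense of the perturbed test function method \cite{KUS}. An infinite server queue turns the bound on the number of customers into a bound on the workload. A counting argument shows that losses occur only near this bound. What remains resembles a random walk pressed against a wall, for which Airy scaling is known from \cite{FS,ISV}.

We do not obtain algebraic prefactors, the fourth term of (\ref{mm1}), or higher eigenvalues. Nor do we treat fixed $\rho>1$, where the dominant eigenvalue in \cite{ZK13} has no Airy term.

Section \ref{S2} gives the model and the assumptions, and section \ref{S3} the results. The proofs are in section \ref{S4}. Section \ref{S5} contains examples and comparisons with known formulas.

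\section{Statement of the problem}\label{S2}

Interarrival and service times form independent i.i.d.\ sequences, distributed as $A>0$ and $B>0$, with finite means and $\rho=\EE B/\EE A$. The server has unit speed. A customer who finds $K$ others is lost, and departures precede arrivals in case of ties. We let $V$ be the steady state sojourn time of an admitted customer. We always assume that
\begin{equation}\label{tail}
|\log\PP(B>x)+\mu x|\le\omega(x),\qquad x\ge0,
\end{equation}
where $0<\mu<\infty$ and $\omega$ is concave, nondecreasing and $o(x)$. Such an $\omega$ exists whenever $x^{-1}\log\PP(B>x)\to-\mu$. We consider two cases.

\medskip\noindent\emph{Case I.} The laws are fixed and $\rho<1$. Define the convex function $\Psi$ on $[0,\mu)$ by $\EE e^{sB}\,\EE e^{-\Psi(s)A}=1$. We assume the Cram\'er condition that $\Psi'(\theta)=1$ for some $\theta\in(0,\mu)$, and set
\[
\gamma=\theta-\Psi(\theta)\in(0,\theta),\qquad \kappa=\mu-\theta,\qquad d=0 .
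\]
Under $\Pt$ each pair $(A,B)$ has density $e^{\theta B-\Psi(\theta)A}$ with respect to $\PP$. For phase-type or gamma service $\Psi(s)\to\infty$ as $s\uparrow\mu$. The condition then holds for every law of $A$, and we may take $\omega(x)=C\log(2+x)$.

\medskip\noindent\emph{Case II.} Here $\rho=1+\eta K^{-2/3}$ with $\eta$ fixed, and $A=A^\circ/\rho$. The laws of $A^\circ$ and $B$ are fixed, $\EE A^\circ=\EE B$, and $A^\circ$ has an exponential moment. We set $\theta=\gamma=0$, $\kappa=\mu$, $d=\eta K^{-2/3}$ and $\Pt=\PP$.

\medskip
In both cases $A$ and $B$ have exponential moments under $\Pt$. We define
\begin{equation}\label{const}
\alpha=\Et B,\qquad m=\frac{\Et B^2}{2\alpha},\qquad v=\frac{\Et(B-A)^2}{2\alpha},\qquad D=\frac{v}{m^2},
\end{equation}
with $A^\circ$ in place of $A$ in Case II. Then
\begin{equation}\label{mom}
\Et(B-A)=\alpha d+O(d^2),\quad \Et A=\alpha+O(d),\quad \Et(B-A)^2=2\alpha v+O(d).
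\end{equation}

The steady state exists for large $K$. Every customer is served at rate at least $1/K$. So if $w_i$ are the residual service times seen by an arrival, $\sum e^{cw_i}$ satisfies a geometric drift condition for small $c>0$. From states of bounded workload, a run of customers with $B-A\le-c$ empties the system. Hence the empty state is a positive recurrent atom, and $\EE\sum e^{cw_i}<\infty$ in steady state.

In Case I the workload is dominated by that of the infinite capacity queue, and $\EE e^{\theta(B-A)}<1$. The work $W_0$ found by an admitted customer therefore satisfies, for some $c>0$ and uniformly in $K$,
\begin{equation}\label{W0}
\PP(W_0=0)\ge c,\qquad \EE e^{(\theta+c)W_0}\le C.
\end{equation}

Let the tagged customer arrive at time $0$ with service time $B_0$, and consider the system in which this customer never leaves. Let $N(t)\le K$ count all the customers in it, and let $W(t)$ be the unfinished work of the untagged ones. The tagged customer has received service $u(t)=\int_0^tdt'/N(t')$, and $V>t$ exactly when $B_0>u(t)$.

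\emph{Step $k$} consists of a gap $A_k$ followed by the arrival, at time $T_k$, of a customer with service time $B_k$. The history up to that point, without $B_0$, is $\FF_k$. We write $u_k$ and $W_k$ for the values just after step $k$, and $\Lambda_k$ for the work lost so far. Conservation of work gives $\sum_{i=1}^kB_i=W_k-W_0+T_k-u_k+\Lambda_k$. With the same initial law under both measures, it follows that
\begin{equation}\label{LR}
e^{-\mu u_k}\frac{d\PP}{d\Pt}\Big|_{\FF_k}=e^{-\gamma T_k+\theta(W_0-W_k)}Z_k,\qquad Z_k=e^{-\kappa u_k-\theta\Lambda_k}.
\end{equation}

\section{Summary of results}\label{S3}

In Case I we put $\beta=0$ and $r=r_0$. In Case II we put
\[
\beta=\frac{\eta}{2m(D^2\mu)^{1/3}},
\]
and let $r$ be the largest root of $\Ai'(r)+\beta\Ai(r)=0$. In both cases we set $a=\beta^2-r$ and
\begin{equation}\label{scales}
\ell=m\Big(\frac{DK^2}{\kappa}\Big)^{1/3},\qquad \Theta=\frac v{\ell^2}=\frac{\kappa\ell}{mK^2}=\frac{(D\kappa^2)^{1/3}}{K^{4/3}},\qquad \ep_K=\frac\kappa K+a\Theta .
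\end{equation}
By the \emph{decay rate} $\nu_K$ we mean any limit point of $-t^{-1}\log\PP(V>t)$ as $t\to\infty$. Constants may depend on the laws, on $\omega$ and on $\eta$, but not on $K$ or $t$.

\subsection{The case $\rho<1$}

Define
\begin{equation}\label{SJ}
S(\ep)=\int_0^{\kappa m/\ep}\sqrt{\frac{\kappa m/x-\ep}{v}}\,dx=\frac{\pi\kappa}{2\sqrt{D\ep}},\qquad J_K(t)=\inf_{\ep\ge\ep_K}\big[\ep t+2S(\ep)\big].
\end{equation}

\begin{theorem}\label{T1}
Assume (\ref{tail}) and Case I. For large $K$, uniformly in $t\ge0$,
\begin{equation}\label{main}
-\log\PP(V>t)=\gamma t+J_K(t)+O\Big(\omega(t)+\big(1+tK^{-3/2}\big)\log^CK\Big).
\end{equation}
In particular,
\begin{equation}\label{rate1}
\nu_K=\gamma+\frac\kappa K+\frac{|r_0|(D\kappa^2)^{1/3}}{K^{4/3}}+O\Big(\frac{\log^CK}{K^{3/2}}\Big).
\end{equation}
\end{theorem}

The constraint in (\ref{SJ}) becomes active at the time
\[
t_K=-2S'(\ep_K)\sim\frac{\pi K^{3/2}}{2\sqrt{D\kappa}},
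\]
and we have
\begin{align}
J_K(t)&=3\Big(\frac{\pi^2\kappa^2t}{4D}\Big)^{1/3},&& t\le t_K,\label{early}\\
J_K(t)&=\ep_Kt+\pi\Big(\frac{\kappa K}D\Big)^{1/2}+\frac{\pi r_0}2\Big(\frac{\kappa K}D\Big)^{1/6}+O(K^{-1/6}),&& t\ge t_K.\label{late}
\end{align}
If $\omega$ is logarithmic, the error in (\ref{main}) is only $O(\log^CK)$ for $t=O(K^{3/2})$, so even the $K^{1/6}$ term is significant. To this accuracy the tail does not depend on the capacity before $t_K$.

\subsection{The case $\rho\sim1$}

\begin{theorem}\label{T2}
Assume (\ref{tail}) and Case II. Then
\[
\nu_K=\frac\mu K+\frac{(\beta^2-r)(D\mu^2)^{1/3}}{K^{4/3}}+O\Big(\frac{\log^CK}{K^{3/2}}\Big).
\]
\end{theorem}

\subsection{The workload during a long sojourn}

The next result says that during a very long sojourn the workload mostly lies at a distance of order $K^{2/3}$ below $mK$.

\begin{theorem}\label{T3}
Assume (\ref{tail}) and either Case I or Case II. Let $\psi$ be smooth with compact support in $(0,\infty)$, and let
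\[
\bar\psi=\frac{\int_0^\infty\psi(z)\Ai(z+r)^2dz}{\int_0^\infty\Ai(z+r)^2dz}.
\]
For every $\delta>0$ and all sufficiently large $K$,
\[
\lim_{t\to\infty}\PP\bigg(\Big|\frac1t\int_0^t\psi\Big(\frac{mK-W(t')}{\ell}\Big)dt'-\bar\psi\Big|>\delta\ \bigg|\ V>t\bigg)=0 .
\]
\end{theorem}

\section{Derivations}\label{S4}

Throughout, $K$ is large and $c,C$ are positive constants that may change from line to line. We put
\[
L=\log^2K,\qquad M=\lceil L^p\rceil,\qquad x_0=M^6,\qquad x_1=M^{40},\qquad b=M^5\sqrt K .
\]
The symbol $O^*$ hides a power of $L$ whose exponent does not depend on $p$. We fix $p$ so large that all these powers are $o(M/L)$. A quantity is \emph{negligible} if it is $O(e^{-cL})$, and so smaller than every power of $1/K$.

\subsection{The expansion over one step}

Let $w_i$ be the residual service times of the untagged customers. We define
\[
X=W+x_0,\qquad q(w)=2\int_0^w(y\wedge L)\,dy,\qquad Q=\sum_iq(w_i)\le2LW,
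\]
and $\chi(x)=\kappa/(2x)-Mx^{-3/2}$, which is positive and decreasing for $x\ge x_0$. Given a function $\phi(t,x)$ we set
\[
H=\exp\{\phi(t,X)-\chi(X)Q\},\qquad Y_k=Z_kH_k,
\]
where $H_k$ is the value of $H$ after step $k$. The corrector $\chi(X)Q$ lies between $0$ and $\kappa L$. Its effect is to replace the rate $\kappa/N$ by $\kappa m/X$, which leads to the operator
\[
\LL\phi=\phi_t+v(\phi_{xx}+\phi_x^2)+d\phi_x-\frac{\kappa m}x .
\]

We call $\phi$ \emph{$G$-regular} at $(t,x)$ if
\[
|\phi_x|\le Gx^{-1/2},\quad |\phi_t|+|\phi_{xx}|\le G^2x^{-1},\quad |\phi_{tt}|+|\phi_{tx}|+|\phi_{xxx}|\le G^3x^{-3/2}
\]
at all $(t',x')$ with $0\le t'-t\le L^2$, $|x'-x|\le L^2$ and $x'\ge x_0$. The bound on $\phi_{xxx}$ may be read as a Lipschitz bound. Below, $A$ and $B$ refer to step $k+1$, and $R$ is the value that $Y_{k+1}/Y_k$ would have if the new customer were admitted.

\begin{lemma}\label{L1}
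Let $(T_k,X_k)=(t,x)$ with $x\le2mK$, and let $\phi$ be $G$-regular there.

(a) Suppose that $G=O(1)$, that $\LL\phi(t,x)\le-M^2x^{-3/2}$, and that $\phi_x(t',x')+\theta\ge\kappa L/x'$ on the above neighborhood. Suppose also that
\begin{equation}\label{growth}
\phi(t',x')-\phi(t,x)\le CL^{3/2}+(t'-t+|x'-x|)/M
\end{equation}
for all $t'\ge t$ and $x'\ge x_0$. Then $\Et[Y_{k+1}|\FF_k]\le(1-K^{-2})Y_k$.

(b) Suppose that $G=O(M^3)$, $x\ge x_1/2$ and all $w_i\le L$. Then
\begin{gather}
\log R=\phi_x\cdot(B-A)+O^*(M^6/x)\quad\text{on }\{A,B\le L\},\label{logR}\\
\Et[R;\,A,B\le L\,|\,\FF_k]=1+\alpha\LL\phi+O^*(M^9x^{-3/2}).\label{meanR}
\end{gather}
\end{lemma}

\begin{proof}
We may take $G\ge1$. First let $A,B\le L^2$, and write $\zeta=B-A$ and $\delta=u_{k+1}-u_k\le A$. After admission the new values are $X'=x+\zeta+\delta$ and $Q'=Q+q(B)-I$, where
\[
I=2\int_{u_k}^{u_{k+1}}\sum_i(w_i\wedge L)\,du\le\min(2W_k\delta,\,2LA).
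\]
Since $Q\le2Lx$, $\chi'=O(x^{-2})$ and $\chi''=O(x^{-3})$,
\[
\chi(X')Q'-\chi(x)Q=\chi(x)(q(B)-I)+\chi'(x)Q\zeta+O^*(\delta/x+x^{-2}).
\]
Expanding $\phi$ as well, we get $\log R=E_1+E_2$ with
\begin{align*}
E_1&=(\phi_x-\chi'Q)\zeta+\tfrac12\phi_{xx}\zeta^2+\phi_tA-\chi q(B)+O^*(G^3x^{-3/2}),\\
E_2&=-\kappa\delta+\chi I+O^*(G\delta x^{-1/2}).
\end{align*}
Now $e^{E_1}=1+E_1+\frac12\phi_x^2\zeta^2+O^*(G^3x^{-3/2})$. Truncation at $L$ or $L^2$ changes moments negligibly, so $q(B)$ has mean $2\alpha m$ up to a negligible error. Using (\ref{mom}) and $d=O(x^{-1/2})$, the expectation of $e^{E_1}$ under either truncation is
\begin{equation}\label{eE1}
1+\alpha\LL\phi+O(Mx^{-3/2})+O^*(G^3x^{-3/2}).
\end{equation}

In (a), $\chi I\le(\kappa-2Mx^{-1/2})\delta$, so $E_2\le0$. Adding a customer of size $B$ at level $X$ increases $\chi(X)Q$ by at most $\chi(X+B)q(B)\le\int_X^{X+B}\kappa L\,dy/y$. It therefore multiplies $H$ by at least $e^{-\theta B}$. A loss multiplies $Z$ by $e^{-\theta B}$, so $Y_{k+1}/Y_k\le R$ whether or not the customer is admitted. Finally, (\ref{growth}) gives, for all $A$ and $B$,
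\begin{equation}\label{crude}
Y_{k+1}\le Y_k\exp\{CL^{3/2}+2(A+B)/M\}.
\end{equation}
Thus the event $\max(A,B)>L^2$ contributes negligibly, and (\ref{eE1}) proves (a).

In (b), with $A,B\le L$, at least $(W_k-L)/L$ customers are present throughout the gap. Hence $\delta=O^*(1/x)$. Also $I\ge2(W_k-L)\delta$ and $x_0/x\le M^3x^{-1/2}$. Therefore $E_2=O^*(M^3x^{-3/2})$, and both claims follow.
\end{proof}

\subsection{The Airy range}

Let $f(z)=e^{\beta z}\Ai(z+r)$. This function is positive for $z>0$ and satisfies
\begin{equation}\label{ode}
f''-2\beta f'=(z-a)f .
\end{equation}
In Case I, $f(0)=0$. In Case II, $f(0)>0$ and $f'(0)=0$. In the latter case $e^{-2\beta z}f'$ vanishes at $0$ and at $\infty$, and its derivative has the sign of $z-a$. Hence $a>0$, $f''(0)<0$, and $f$ decreases on $(0,\infty)$.

Take any point $x^*$, and put $z=(x^*-x)/\ell$ and $F(x)=f(z)$. Since $d\ell=2\beta v$, we obtain from (\ref{scales})
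\begin{gather}
(vF''+dF')/F=\Theta(z-a),\label{airy1}\\
\Theta(z-a)-\frac{\kappa m}x=-\ep_K+\frac{\kappa(x^*-mK)}{mK^2}-\frac{\kappa(mK-x)^2}{mK^2x}.\label{airy2}
\end{gather}

\begin{lemma}\label{L2}
Fix $c_0\in(0,\kappa)$ and let $\ep\le\ep^-=\ep_K-M^6K^{-3/2}$. From any initial state with largest residual service time $w^*$,
\[
\Et\big[e^{\ep T_k}Z_k\big]\le e^{M+c_0w^*}\qquad\text{for all }k .
\]
\end{lemma}

\begin{proof}
We may take $\ep=\ep^-$. Put $Z_k'=e^{\ep T_k}Z_k$, $x_+=mK+b$ and $x^*=mK+2b$. Let $\phi=\ep t+\log h(x)$, where
\[
h(x)=(F(x)+K^{-1})\,x^{\kappa L}\qquad\text{for }x\le x_++L^2,
\]
and $h$ is constant beyond this point. Then $|\log(Y_k/Z_k')|\le CL^{3/2}$, and (\ref{growth}) holds.

We check the other conditions of Lemma \ref{L1}(a) for $x\le x_+$. The $j$th derivative of $\log(F+K^{-1})$ is $O(b^{-j})+O^*(\ell^{-j})$ for $j\le3$, so $\phi$ is $O(1)$-regular. The condition on $\phi_x+\theta$ is clear in Case I. It holds in Case II because $F$ is increasing.

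Adding $K^{-1}$ to $F$ multiplies (\ref{airy1}) by $F/(F+K^{-1})$. This lowers it when $z\ge a$. When $z<a$ we have $F\ge K^{-1/6}$, and the change is $O(\Theta K^{-5/6})$. So (\ref{airy2}) gives
\[
\LL\phi\le-\frac{M^6}{K^{3/2}}+\frac{Cb}{K^2}-\frac{\kappa(mK-x)^2}{mK^2x}+O^*(x^{-3/2})\le-M^2x^{-3/2}.
\]
In the last step we used the first term for $x\ge mK/2$ and the third for $x<mK/2$.

Because $N\le K$, we have
\begin{equation}\label{Zmon}
Z_k'\le Z_j'\,e^{C\Theta(T_k-T_j)},\qquad j\le k.
\end{equation}
With $y_k=\Et Y_k$, Lemma \ref{L1}(a) therefore yields
\begin{equation}\label{rec}
y_{k+1}\le(1-K^{-2})y_k+e^{L^2}\,\Et[Z_k';\,X_k>x_+].
\end{equation}

To bound the last term we compare with an infinite server queue whose servers have speed $1/K$. Let $n=MK$. If $X_k>x_+$, one of the following events occurs:
\begin{itemize}
\item[(i)] $w^*>T_k/K$;
\item[(ii)] $B_{k-i}>(T_k-T_{k-i})/K$ for some $n\le i<k$;
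\item[(iii)] $\sum_{0\le i<n\wedge k}\big(B_{k-i}-(T_k-T_{k-i})/K\big)^+>mK+b/2$.
\end{itemize}

We use (\ref{Zmon}), the fact that $\Theta=o(1/K)$, and the exponential Chebyshev inequality with exponent $c_0$. Event (i) then contributes at most $e^{c_0w^*-ck/K}$. Conditioning on $\FF_{k-i-1}$, the $i$th event in (ii) contributes at most $Ce^{-ci/K}\Et Z'_{k-i-1}$.

For (iii) we truncate the variables at $M$ and apply Hoeffding's inequality. Outside an event of probability $e^{-cM}$, each $T_k-T_{k-i}$ is within $CM^2\sqrt K$ of $\alpha i$, and $\sum_i(B_{k-i}-\alpha i/K)^+$ is within $CM^2\sqrt K$ of its mean. That mean is at most $\alpha+K\Et B^2/(2\alpha)=\alpha+mK$. The sum in (iii) is then at most $mK+CM^3\sqrt K$, so (iii) has probability at most $e^{-cM}$. It depends only on the last $n$ steps. By (\ref{Zmon}) and the Cauchy--Schwarz inequality it contributes at most $e^{-cM}\Et Z'_{(k-n)^+}$.

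The last term of (\ref{rec}) is thus at most $K^{-2}\max_{j\le k}y_j+e^{L^2+c_0w^*-ck/K}$. So the running maximum of $y_j$ grows by at most $e^{L^2+c_0w^*-ck/K}$ at step $k+1$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Upper bounds on the tail}

Suppose that $T_k\le t<T_{k+1}$ and $V>t$. Then $B_0>u_k$, $A_{k+1}>t-T_k$ and $W_k+B_0-u_k>t-T_k$. We apply Chebyshev's inequality given $\FF_k$, using (\ref{tail}), the subadditivity of $\omega$, and $u_k\le t$. In Case I, with a fixed $\theta'\in(\gamma,\theta)$, the conditional probability is at most $C\exp\{\omega(t)-\mu u_k+\theta'(W_k-t+T_k)\}$. In Case II it is at most $C\exp\{\omega(t)-\mu u_k-c(t-T_k)\}$.

We also have $\PP(T_k\le t)\le e^t(\EE e^{-A})^k$. By (\ref{LR}), in both cases,
\begin{equation}\label{U}
\PP(V>t)\le e^{-(\gamma+2)t}+Ce^{\omega(t)-\gamma t}\sum_{k\le Ct}\Et\big[Z_k\,e^{-c(t-T_k)+\theta W_0-c\theta W_k};\,T_k\le t\big].
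\end{equation}
For any $\ep\le c$ the factor $e^{-c(t-T_k)}$ is at most $e^{\ep T_k-\ep t}$. Lemma \ref{L2} with a small $c_0$ now gives $\nu_K\ge\gamma+\ep^-$, which is one half of Theorem \ref{T2}.

For (\ref{main}) we also need the cost of building up the workload and of removing it. In the rest of this subsection we are in Case I. Let $\Pi(x)=\kappa m/x-M^2x^{-3/2}$, which is positive and decreasing for $x\ge x_0$, and let $e_n=\Pi(n+1)$.

\begin{lemma}\label{L3}
Let $x_0\le n\le mK$. There are an increasing function $h_+$ and a nonincreasing function $h_-$ on $[x_0,\infty)$ such that $h_\pm(x_0)=1$, $|h_\pm'/h_\pm|\le Cx^{-1/2}$, and
\[
\pm\log h_\pm(n)\ge S(e_n)-CM^3 .
\]
Both functions $\phi=e_nt+\log h_\pm(x)$ satisfy the conditions of Lemma \ref{L1}(a) for $x\le n+1$.
\end{lemma}

\begin{proof}
Let $U=(\Pi-e_n)^+/v$. We take positive solutions of $h''=Uh$, with $h_+'(x_0)=\sqrt{U(x_0)}$ and with $h_-$ constant for $x\ge n+1$. Then $\LL\phi=-M^2x^{-3/2}$ for $x\le n+1$. The function $g=h'/h$ satisfies $g'=U-g^2$.

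For $h_+$, the nonincreasing function $\sqrt U$ is a lower barrier for this equation, and $Cx^{-1/2}$ is an upper barrier. So $\sqrt U\le g\le Cx^{-1/2}$.

For $h_-$ we have $h'(x)^2=-\int_x^{n+1}U\,(h^2)'\le U(x)h(x)^2$. So $-\sqrt U\le g\le0$ and $g'\ge0$. Moreover
\[
\sqrt U-|g|\le K^{-1}+\frac{g'}{|g|+K^{-1}},
\]
and the right side has integral $O(\log K)$ over $[x_0,n]$.

The equation for $g$ now gives the regularity of $\phi$, and the other conditions of Lemma \ref{L1}(a) follow from $|g|\le CM^{-3}$. Finally, substitute $y=\kappa m/\Pi(x)$, for which $dx/dy=1+O(M^2y^{-1/2})$. This gives $\int_{x_0}^n\sqrt U\,dx=S(e_n)+O(M^3)$.
\end{proof}

Let $n_*$ be the least integer $n\ge x_0$ with $e_n\le\ep^-$. Then $n_*\le mK$, and $e_n\ge\ep_K-2M^6K^{-3/2}$ for $n\le n_*$. We split the $k$th expectation in (\ref{U}) according to the value of
\[
n=\min\Big(n_*,\ \Big\lfloor\max_{j\le k}X_j\Big\rfloor\Big).
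\]
For each $n$ write $Z'_j=e^{e_nT_j}Z_j$, and let $\tau$ be the first $j$ with $X_j\ge n$. We condition on the initial state and fix a small $c_0$.

\emph{The ascent.} The process $Y$ built from $h_+$ is a supermartingale up to $\tau$. The largest residual time at $\tau$ satisfies $e^{c_0w^*_\tau}\le e^{c_0W_0}+\sum_{1\le j\le\tau}e^{c_0B_j}$. For the $j$th term we use (\ref{crude}) at step $j$ and the supermartingale property at the other steps. Since $h_+(X_0)\le e^{c_0W_0}$, we obtain
\begin{equation}\label{up}
\Et\big[Z'_\tau e^{c_0w^*_\tau};\,\tau\le k\big]\le(k+1)\exp\{2c_0W_0-S(e_n)+CM^3\}.
\end{equation}

\emph{The descent.} Let $n<n_*$. Then $X$ stays below $n+1$ up to step $k$, and in that range the process $Y$ built from $h_-$ is a supermartingale. We have $h_-(X_\tau)\le h_-(n)$ and $h_-(X_k)\ge e^{-c\theta W_k}$. So on this event $Z_k'e^{-c\theta W_k}$ has conditional expectation, given $\FF_\tau$, at most $Z'_\tau\exp\{-S(e_n)+CM^3\}$.

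If $n=n_*$, we sum over the value $j$ of the last index up to $k$ with $X_j\ge n_*$. The argument just given applies from $j$ onward, with (\ref{crude}) for the first step. Lemma \ref{L2}, applied at $\tau$, bounds $\Et[Z_j';\,\tau\le j]$ by $e^M$ times (\ref{up}).

We average over the initial state using (\ref{W0}). The value $n$ then contributes at most
\[
(k+1)^2\exp\{-e_nt-2S(e_n)+CM^3\}
\]
to the $k$th expectation in (\ref{U}). Since $S$ is decreasing, $e_nt+2S(e_n)\ge J_K(t)-2M^6K^{-3/2}t$. The sums over $k$ and $n$ give a polynomial factor in $K$ and $t$, and the first term of (\ref{U}) is harmless because $J_K(t)\le t+C$. This proves the upper bound on $\PP(V>t)$ in (\ref{main}).

\subsection{A path that produces a long sojourn}

We return to both cases. For $t\le M^{70}$ the lower bound in (\ref{main}) follows from $V\ge B_0$, so let $t\ge M^{70}$. In Case II we take $t\ge K^2$. Let $\ep$ attain the infimum in (\ref{SJ}) and put $\hat x=\kappa m/\ep$. Then
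\begin{equation}\label{xhat}
\hat x\le\kappa m/\ep_K=mK-a\ell+O(K^{1/3}).
\end{equation}

Let $\bar x(\sigma)$ solve $\bar x'=2\sqrt{v(\kappa m/\bar x-\ep)}$ with $\bar x(0)=0$. It reaches $\hat x$ at the time $\hat t=-S'(\ep)\asymp\hat x^{3/2}$. On $(0,\hat t\,]$ we have
\[
\bar x\asymp\sigma^{2/3},\qquad \bar x''=-\frac{2v\kappa m}{\bar x^2},\qquad \int_0^{\hat t}\frac{(\bar x')^2}{2v}\,d\sigma=S(\ep).
\]
By the choice of $\ep$ we have $t\ge2\hat t$, with equality unless $\ep=\ep_K$. We call $[0,\hat t\,]$ the \emph{ascent}, $[\hat t,t-\hat t\,]$ the \emph{plateau}, and $[t-\hat t,t]$ the \emph{descent}. In Case II we omit the descent and let the plateau last until $t$.

On the ascent we define
\[
\frac1{\Delta(\sigma)}=\frac1\sigma+\frac1{\hat t-\sigma+\hat x^{4/3}},\qquad \varpi(\sigma)=\frac{\sqrt{\Delta(\sigma)}}M .
\]
Then $|\Delta'|\le1$, $c\bar x^{4/3}\le\Delta\le C\bar x^{3/2}$ and $\int_1^{\hat t}d\sigma/\Delta=O(\log K)$. We extend $\bar x$, $\Delta$ and $\varpi$ to the descent by the reflection $\sigma\mapsto t-\sigma$, and as constants on the plateau. We write $y=x-\bar x(\sigma)$.

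For each phase we now choose a tube of allowed values of $x$ and a function $\phi=\phi^\circ+\int\lambda\,d\sigma$, where $\lambda$ depends only on $\sigma$. In the tube $\phi$ will be $O(M^3)$-regular and satisfy
\begin{equation}\label{sub}
\LL\phi\ge cM^{10}x^{-3/2}.
\end{equation}

\medskip\noindent\emph{Ascent and descent.} We use only the part where $\bar x\ge x_1$. The tube is $|y|\le\varpi$ on the ascent and $|y|\le8\varpi$ on the descent. Since $\bar x''\le-c\hat x^{-2}$, both tubes lie below $\hat x+C\hat x^{2/3}/M$, and hence below $mK-a\ell/2$. With $g=(\bar x'-d)/(2v)$ we take
\[
\phi^\circ=gy-\frac{M^4y^2}\Delta,\qquad \lambda=vg^2+\frac{\kappa m}{\bar x}+\frac{M^{10}}\Delta .
\]
The terms of $\LL\phi^\circ$ that are linear in $y$ cancel, by the definition of $g$ and because $g'=-\kappa m/\bar x^2$. This leaves $\LL\phi^\circ=-vg^2-\kappa m/\bar x+O(M^6/\Delta)$, which gives (\ref{sub}). Regularity follows from $|y|\le8\sqrt\Delta/M$ and $\Delta\ge c\bar x^{4/3}\ge M^{10}\bar x$.

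\medskip\noindent\emph{Plateau.} Let $x^*=mK-2b$ and $z=(x^*-x)/\ell$. We take
\[
\phi^\circ=\log f(\varsigma(z)),\qquad\lambda=\ep_K+M^{10}K^{-3/2}.
\]
In Case II, $\varsigma(z)=z$ and the tube is $[x^*-M\ell,\,mK+b]$.

In Case I the tube is $[x^*-M\ell,\,x^*+b/2]$, and $\varsigma$ smooths out the zero of $f$. Fix a smooth convex function $\varsigma_0(s)$ equal to $e^s/4$ for $s\le0$ and to $s$ for $s\ge1$. We set $\varsigma(z)=z_0\varsigma_0(z/z_0)$ with $z_0=\sqrt K/\ell$. For $z\le z_0$ we have $z\le\varsigma<a$, $0<\varsigma'\le1$ and $f'(\varsigma)>0$. Hence
\[
\frac{(f\circ\varsigma)''}{f\circ\varsigma}=(\varsigma-a)(\varsigma')^2+\varsigma''\frac{f'(\varsigma)}{f(\varsigma)}\ge z-a .
\]

In both cases (\ref{airy1}) and (\ref{airy2}) give $\LL\phi^\circ\ge-\ep_K-Cb/K^2$, and so (\ref{sub}). The $j$th derivative of $\phi^\circ$ is $O(K^{-j/2})$ for $j\le3$. By (\ref{xhat}) and the asymptotics of $\Ai'/\Ai$ we also have
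\begin{equation}\label{slope}
\phi^\circ_x\le C\sqrt M/\ell\ \text{ in the tube},\qquad \phi_x^\circ\ge-C/\ell\ \text{ for }y\le0 .
\end{equation}

\medskip\noindent\emph{Funnel.} In Case I the process must return to $\hat x$ before the descent. We modify $\phi$ during the last $\ell^2$ time units of the plateau, or during all of it if it is shorter. We subtract $M^4y^2/\Delta$ from $\phi^\circ$ and add $M^{10}/\ell^2$ to $\lambda$. Here $\Delta\asymp\ell^2$ and $|y|\le CM\ell$. By (\ref{slope}) the new cross term in $\phi_x^2$ is at least $-CM^6/\ell^2$. So (\ref{sub}) and regularity still hold.

\medskip\noindent\emph{The measure $\Ph$.} We start from $W_0=0$. At first we condition each step on $\{B-A\ge c,\ B\le C\}$, which has positive probability, until $X\ge x_1$. This takes $O(x_1)$ steps. We then set the clock $\sigma$ to the time $\sigma_1\asymp M^{60}$ at which $\bar x=x_1$.

From then on the conditional law of each step has a density with respect to $\Pt$ that is proportional to $R\,1\{A,B\le L\}$. Here $R$ is formed with the function $\phi$ of the phase in which the step begins, continued smoothly past the end of that phase. We stop at the first step $k^*$ with $\sigma\ge t-\sigma_1$, or earlier at a failure. With $n=MK$, a \emph{failure} at step $k$ is any of the following:
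\begin{itemize}
\item[(F1)] $X$ leaves the current tube, or the funnel ends with $|y|>3\varpi$;
\item[(F2)] customer $k$ is lost although $W(T_k-)<mK-b$;
\item[(F3)] $k\ge n$ and $T_k-T_{k-n}<\alpha n/2$.
\end{itemize}
Before the first failure, losses can occur only in Case II and only at the top of the plateau tube.

\begin{lemma}\label{L4}
Given $\FF_{(k-K^2)^+}$, the $\Ph$-probability that the first failure occurs at step $k$ is negligible, uniformly in $k$ and $t$.
\end{lemma}

\begin{proof}
By Lemma \ref{L1}(b), after the initial stage the density of a step on $\{A,B\le L\}$ is
\begin{equation}\label{dens}
1+\phi_x\cdot(B-A)+O^*(M^6/x)=1+O^*(M^3x^{-1/2}).
\end{equation}
Thus $A$ has conditional mean $\alpha+O^*(M^3x^{-1/2})$, and Azuma's inequality disposes of (F3). The increment of $X$, computed as if the customer were admitted, has mean
\begin{equation}\label{drift}
\alpha(d+2v\phi_x)+O^*(M^6/x).
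\end{equation}

\emph{Exits from the tubes.} Suppose that a process has increments $O^*(1)$. Suppose that in a layer of width of order $w\ge M$ its mean increment points inward and is at least $cM/w$. To cross the layer outward in $i$ steps, or to stay in it for $i\ge w^2$ steps, its martingale part must deviate by $c(w+iM/w)\ge c\sqrt{iM}$. By Azuma's inequality this has negligible probability. In each application below $w^2=o(K^2)$, and the phase begins on the inner side of the layer. So a union bound over the last $K^2$ starting points suffices.

On the ascent and descent the layers are the outer halves of the tube. The width $\varpi$ changes by a factor $1+o(1)$ in $O(\varpi^2)$ steps. By (\ref{drift}), $y$ has mean increment $-4\alpha vM^4y/\Delta+O^*(M^6/x)$. In the layers the first term has size at least $cM^2/\varpi$. It dominates the second because $\sqrt\Delta\le Cx^{3/4}$ and $x\ge x_1/2$.

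On the plateau the lower layer is $M/2\le z\le M$, where $\phi_x\ge c\sqrt M/\ell$ while $d=O(1/\ell)$. In Case I the upper layer is $x^*\le x\le x^*+b/2$, where $\phi_x\le-cK^{-1/2}$. The funnel strengthens both drifts.

In the funnel, (\ref{slope}) shows that the drift toward $\hat x$ is at least $cM^3/\ell$ whenever $|y|\ge2\varpi\asymp\ell/M$. A funnel of full length has at least $\ell^2/(2L)$ steps. So, up to a negligible probability, $|y|\le2\varpi$ at some time in it. A shorter funnel starts in this range. Afterwards the layer $2\varpi\le|y|\le3\varpi$ is crossed only with negligible probability.

\emph{Losses.} It remains to treat (F2), and the top of the tube in Case II. Let $j=(k-n)^+$. If $j>0$ and (F3) does not occur, then $u_k-u_j\ge\alpha M/2>L$. So in any case no untagged customer present at $T_j$ remains at $T_k$. Put $p(s)=\Pt(B>s)/\alpha$ for real $s$, so that $\int_0^\infty p=1$ and $\int_0^\infty sp(s)\,ds=m$. Define
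\[
\mathcal C(s)=\#\{j<i<k:\ u_i+B_i>s\},\qquad \bar{\mathcal C}(s)=\int_{T_j}^{T_k}p(s-u(t'))\,dt' ,
\]
where $\mathcal C$ also counts lost customers. We claim that, up to a negligible probability,
\begin{equation}\label{count}
\sup_{s\ge u_j}|\mathcal C(s)-\bar{\mathcal C}(s)|\le\Xi,\qquad
\Xi=\begin{cases}O^*(M^4\sqrt K),&X_j\ge mK/2,\\ O^*(KM^{-16}),&X_j<mK/2.\end{cases}
\end{equation}

The tubes have width $o(K)$ and move by $O(nLx_1^{-1/2})=o(K)$ in $n$ steps. So before a failure $X\ge mK/4$ throughout the window in the first case, and $X\le3mK/4$ in the second.

For fixed $s$ we make three replacements in $\mathcal C(s)$. First we replace $1\{B_i>s-u_i\}$ by $\alpha p(s-u_i)$, conditioning on $\FF_{i-1}$ and $A_i$, which determine $u_i$. Next we replace this by $A_{i+1}p(s-u_i)$, conditioning on $\FF_i$. Each replacement produces a martingale, which is $O^*(M\sqrt K)$ by Azuma's inequality. By (\ref{dens}) it also produces a bias, which is $O^*(M^3X^{-1/2})$ per step, and $O^*(x_1)$ in total for the initial stage. Finally we replace the sum by the integral. Since $p(s-u(t'))$ is bounded and monotone in $t'$, this costs $O(L)$.

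These errors add up to $\Xi$. Both $\mathcal C$ and $\bar{\mathcal C}$ are monotone in $s$, and $\bar{\mathcal C}$ has Lipschitz constant $K/\alpha$ because $dt'=N\,du$. A union bound over a grid of mesh $1/K$ in $[u_j,u_j+(n+1)L]$ proves (\ref{count}).

Let $\Gamma(s)\ge0$ be the number of free places at the moment when $u=u_k-s$, and put $\Gamma(s)=K$ for $s>u_k-u_j$. Let $\mathcal C^\circ$ be the part of $\mathcal C$ due to lost customers. For $w\ge0$,
\[
\bar{\mathcal C}(u_k+w)=\int_0^\infty p(w+s)\big(K-\Gamma(s)\big)\,ds ,
\]
and we have
\[
W(T_k-)=\int_0^L(\mathcal C-\mathcal C^\circ)(u_k+w)\,dw .
\]
Hence $W(T_k-)\le mK+L\Xi$, which excludes an exit through the top of the tube in Case II.

If customer $k$ is lost, then $(\mathcal C-\mathcal C^\circ)(u_k)=K-1$. By (\ref{count}) this forces
\[
\mathcal C^\circ(u_k)+\int_0^\infty p(s)\Gamma(s)\,ds\le\Xi+1 .
\]
Since $p$ and $\mathcal C^\circ$ are nonincreasing, it follows that
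\[
W(T_k-)\ge K\int_0^L\!\!\int_0^\infty p(w+s)\,ds\,dw-L(2\Xi+1)\ge mK-1-L(2\Xi+1).
\]
In the first case of (\ref{count}) this exceeds $mK-b$. In the second it contradicts $X\le3mK/4$. So (F2) is excluded as well.
\end{proof}

\subsection{Lower bounds on the tail}

Let $p_k$ be the $\Ph$-probability of no failure up to step $k\wedge k^*$. Lemma \ref{L4} gives $p_{k-1}-p_k\le K^{-4}p_{(k-K^2)^+}$, and induction gives $p_k\ge(1-K^{-3})p_{k-1}$. In the absence of (F3) we have $k^*\le Ct+2n$. So the event $\mathcal G$ that $k^*$ is reached without failure satisfies
\begin{equation}\label{succ}
\Ph(\mathcal G)\ge\tfrac12e^{-Ct/K^3}.
\end{equation}

On $\mathcal G$, each step after the initial stage multiplies $Y$ by at least $R$. This is an equality if the customer is admitted. A loss can occur only in Case II, with $X\ge mK-b$. There $\phi_x\le-cb/\ell^2$, because $f'(0)=0$ and $f''(0)<0$. Admitting the customer would change $\log H$ by at most $B(-cb/\ell^2+CL/K)\le0$, so the inequality holds then too.

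By (\ref{meanR}) and (\ref{sub}), the normalizing constant of each such step is at least $1$. Thus $d\Pt/d\Ph\ge e^{-Cx_1}\prod R^{-1}$, and the product of the ratios of $Y$ telescopes within each phase. The values of $\phi^\circ$ and of the corrector at the ends of the phases are $O(M^C)$. Therefore, on $\mathcal G$,
\begin{equation}\label{tele}
Z_{k^*}\frac{d\Pt}{d\Ph}\ge\exp\Big\{-\int_{\sigma_1}^{t-\sigma_1}\lambda\,d\sigma-M^C\Big\}.
\end{equation}

On $\mathcal G$ we also have $t-2\sigma_1\le T_{k^*}\le t$ and $\theta W_{k^*}=O(x_1)$. If $B_0>u_{k^*}$, then $V>T_{k^*}$. Combining (\ref{tail}), (\ref{LR}), (\ref{succ}) and (\ref{tele}), we get
\[
\PP(V>t-2\sigma_1)\ge\PP(W_0=0)\exp\Big\{-\gamma t-\int_{\sigma_1}^{t-\sigma_1}\lambda\,d\sigma-\omega(t)-M^C-\frac{Ct}{K^3}\Big\}.
\]

In Case II the integral is $(\ep_K+M^{10}K^{-3/2})t$ plus a term that is bounded as $t\to\infty$. This completes the proof of Theorem \ref{T2}.

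In Case I, $\lambda=\ep+(\bar x')^2/(2v)+M^{10}/\Delta$ on the ascent and descent. So the integral is at most
\[
\ep t+2S(\ep)+M^{11}(1+tK^{-3/2})=J_K(t)+M^{11}(1+tK^{-3/2}).
\]
We use (\ref{W0}) and replace $t$ by $t+M^{61}$, which changes the exponent by $O(M^{61})$. This completes the proof of (\ref{main}), and (\ref{rate1}) follows by letting $t\to\infty$. \qed

\subsection{The workload profile}

For small real $\iota$, let $a_\iota$ and $f_\iota>0$ be the principal eigenvalue and eigenfunction of (\ref{ode}) with $z$ replaced by $z+\iota\psi(z)$. We keep the boundary condition at $0$. The problem for $e^{-\beta z}f_\iota$ is self-adjoint with a simple lowest eigenvalue, so first order perturbation theory gives $a_\iota=a+\iota\bar\psi+O(\iota^2)$.

Let $\Phi(t)$ be the time integral in Theorem \ref{T3}, and multiply $Z_k$ by $e^{-\iota\Theta\Phi(T_k)}$. In the proof of Lemma \ref{L1}(a) this adds
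\[
-\iota\Theta\,\psi\big((mK-x)/\ell\big)A+O^*(x_0K^{-2})
\]
to $E_1$, and so subtracts $\iota\Theta\psi$ from $\LL\phi$. The bounds (\ref{crude}) and (\ref{Zmon}) keep their form.

The proof of Lemma \ref{L2} now applies with $f_\iota$ and $a_\iota$, for three reasons. Outside the support of $\psi$ the function $f_\iota$ solves an equation of the form (\ref{ode}), so it has the same derivative bounds. The function $z+\iota\psi(z)-a_\iota$ is increasing, so the two arguments that used the sign of $z-a$ still hold. Shifting the argument of $\psi$ by $2b/\ell$ costs $O(\Theta b/\ell)=O(b/K^2)$.

In (\ref{U}) the remaining factor $e^{-\iota\Theta(\Phi(t)-\Phi(T_k))}$ is absorbed by $e^{-c(t-T_k)}$. Dividing by the lower bound on $\PP(V>t)$, we obtain
\[
\limsup_{t\to\infty}\frac1{\Theta t}\log\EE\big[e^{-\iota\Theta\Phi(t)}\,\big|\,V>t\big]\le-\iota\bar\psi+C\iota^2+M^CK^{-1/6}.
\]
We fix $|\iota|$ with $C|\iota|<\delta/2$ and take $K$ large. Markov's inequality, for both signs of $\iota$, proves Theorem \ref{T3}. \qed

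\section{Examples}\label{S5}

Consider Poisson arrivals of rate $\rho<1$, and gamma service with mean $1$ and shape $k>0$. Then
\[
\kappa=k\rho^{1/(k+1)},\qquad \gamma=k+\rho-(k+1)\rho^{1/(k+1)},\qquad D=\frac1m=\frac{2\kappa}{k+1},
\]
and (\ref{rate1}) becomes
\[
\nu_K=\gamma+\frac\kappa K+\Big(\frac2{k+1}\Big)^{1/3}\frac{|r_0|\kappa}{K^{4/3}}+O\Big(\frac{\log^CK}{K^{3/2}}\Big).
\]

For $k=1$ we have $\kappa=D=\sqrt\rho$, and the three terms agree with (\ref{mm1}). Then (\ref{late}) gives the factor $\exp\{-\pi\sqrt K-\frac\pi2r_0K^{1/6}\}$ found in \cite{ZK13}. The line (\ref{late}) is tangent to the concave curve (\ref{early}) at $t_K$. So for $t\le(1-\delta)t_K$ the dominant exponential underestimates $\PP(V>t)$ by a factor of at least $e^{c\sqrt K}$. Thus for $\rho<1$ the condition $t\gg K^{4/3}$, which is suggested in \cite{ZK13} by the spacing of the eigenvalues, is not sufficient.

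For Poisson arrivals and general service $D=2/\Psi''(\theta)$, and (\ref{early}) equals $\frac32(\pi^2\kappa^2\Psi''(\theta)t)^{1/3}$. This is the exponent derived in \cite{ZKG} for infinite capacity. Finally, for the $M/M/1/K$ model in Case II with unit service rate, we have $m=D=\mu=1$ and $\beta=\eta/2$. Theorem \ref{T2} then gives the first two terms of the expansion in \cite{ZK09,ZK13}.

\end{document}
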